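# Truncation removes the dependence correction of large Gaussian multiple tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditzhaus and Janssen truncate the Benjamini–Hochberg critical values at an index $k$. Dividing them by $\sum_{j\le k}1/j$ then controls the false discovery rate (FDR) under arbitrary dependence. We ask whether this correction is needed for $m$ jointly Gaussian statistics with arbitrary means and an arbitrary, unknown correlation matrix. The untruncated test is now known to fail in this model. For fixed $k$ we show that independence is asymptotically least favourable, so the uncorrected truncated test controls the FDR for all large $m$. After an arbitrarily small randomization of the level, control extends to $\log k=o(\log m/(\log\log m)^3)$. This range is optimal up to the iterated logarithm, since control fails for $k\ge m^\gamma$ for every $\gamma>0$. All results hold for one-sided and two-sided tests.

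## 1. Introduction and motivation

Consider hypotheses $H_1,\dots,H_m$ with $p$-values $p_1,\dots,p_m$ and order statistics $p_{1:m}\le\dots\le p_{m:m}$. Let $I_0$ be the index set of the $m_0$ true hypotheses. A step-up (SU) test with critical values $\alpha_{j:m}$ rejects the hypotheses with the $R=\max\{j:p_{j:m}\le\alpha_{j:m}\}$ smallest $p$-values. If $V$ of these hypotheses are true, then $\mathrm{FDR}=E(V/R)$, where $0/0=0$. We fix a level $\alpha\in(0,1)$.

The BH test [1] uses $\alpha_{j:m}=\alpha j/m$. For experiments with rare signals, Ditzhaus and Janssen [5] proposed the truncated values

$$\alpha_{j:m}=\frac{\alpha}{m}\min(j,k),\qquad 1\le k\le m. \tag{1.1}$$

We call this *uncorrected* test BH($k$). Extending Benjamini and Yekutieli [2], they proved that under arbitrary dependence

$$\mathrm{FDR}\le \frac{m_0}{m}\,\alpha D_k,\qquad D_k=\sum_{j=1}^k\frac1j, \tag{1.2}$$

and they accordingly divide (1.1) by $D_k$. If $\alpha D_k\le1$, the bound is attained under the global null for every $m$, by Lemma 3.1 of Lehmann and Romano [10]. For $k=100$ the correction divides the level by more than five.

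### 1.1. Truncated BH procedures for Gaussian statistics

Many applications compute $p$-values from correlated $z$-scores. We use the following model.

**Gaussian model (G):** *We observe $X=\mu+Z$, where $\mu\in\mathbb R^m$ and $Z\sim N(0,\Sigma)$ for an arbitrary correlation matrix $\Sigma=(\rho_{ij})$. The hypotheses are $H_i:\mu_i=0$. Either $p_i=\bar\Phi(X_i)$ for all $i$, or $p_i=2\bar\Phi(|X_i|)$ for all $i$. Here $\bar\Phi$ is the standard normal survival function and $\varphi$ is the standard normal density.*

It was long conjectured that the two-sided BH test is valid under (G). Dobriban [6] disproved this, and Lei [11] showed that no constant correction factor works at all levels. So Gaussianity alone does not remove the correction, and neither does truncation alone. This leads to our question:

- Do truncation and Gaussianity together remove the dependence correction, and for which $k$?

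For large $m$ they do, and the boundary lies essentially between subpolynomial and polynomial growth of $k$.

### 1.2. Overview

Section 2 reviews earlier work and determines the limit of the worst-case FDR for small $k$. Section 3 contains the main result, Theorem 3.1, and its converse. Consequences and remaining gaps are discussed in Section 4. Section 5 gives the proofs. Throughout,

$$L=\log m,\qquad m\ge3,$$

and $C$ denotes constants that depend only on $\alpha$.

## 2. First results under Gaussian dependence

### 2.1. Known bounds

The BH test is valid for one-sided tests with nonnegative correlations [2]. Clarke and Hall [4] showed that, for light-tailed linear processes, high exceedances behave as under independence. Fithian and Lei [7] restore control when the dependence is known, and Ghosh and Sarkar [8] give bounds that depend on $\Sigma$. Zhang [19] proves the nominal bound under the global null for several classes of matrices.

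Bounds that are free of $m$ but exceed the nominal level are due to Lei [11] for one-factor models and to Shang and Guo [15] for decaying correlations. Lyu and Wang [12] and Wei [17] study the limit $\alpha\downarrow0$. In particular, Theorem 4.4 of [17] shows how a bound on the number of signals lowers the leading constant of the inflation.

We seek the nominal level itself, for fixed $\alpha$ and uniformly over all $\mu$ and $\Sigma$. We know of no earlier result of this kind for BH($k$) with $k\ge2$.

### 2.2. Small truncation parameters

Let $\mathrm{FDR}^*_{m,k}$ be the supremum of the FDR of BH($k$) over all $\mu$ and $\Sigma$. With $\Pi_\lambda$ a Poisson variable of mean $\lambda$, put

$$\psi_k(a)=\frac1k\,E\min(\Pi_{ak},k).$$

Note that $\psi_k(a)<a$ for $a>0$.

**Theorem 2.1.** *Under (G), the test BH($k$) satisfies*

$$\mathrm{FDR}\le\psi_k\Big(\frac{m_0}{m}\alpha\Big)+C\,k^2\,\frac{(\log L)^{3/2}}{\sqrt L}.$$

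**Corollary 2.2.** *For fixed $k$,*

$$\lim_{m\to\infty}\mathrm{FDR}^*_{m,k}=\psi_k(\alpha)<\alpha,$$

*and the same limit is obtained for $\mu=0$, $\Sigma=I$. In particular, there is an $m(k,\alpha)$ such that BH($k$) has $\mathrm{FDR}\le\alpha$ for all $m\ge m(k,\alpha)$, all $\mu$ and all $\Sigma$.*

**Example 2.3.** We have $\psi_1(\alpha)=1-e^{-\alpha}$, which for two-sided tests agrees with Šidák's inequality [16]. Next, $\psi_2(\alpha)=1-(1+\alpha)e^{-2\alpha}$. At $\alpha=0.05$ the Gaussian worst case of BH(2) therefore tends to $0.04992\ldots$, whereas the unrestricted worst case is $0.075$ for every $m$.

## 3. Main results

### 3.1. Subpolynomial truncation

The factor $k^2$ in Theorem 2.1 arises from order statistics that fall very close to their critical values. Their effect can be averaged out by perturbing the level. Let $U$ be uniform on $(0,1)$ and independent of $X$. For $\varepsilon\in[0,1]$, let BH($k,\varepsilon$) be the test BH($k$) at level $A\alpha$, where

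$$A=e^{-\varepsilon U}.$$

Its rejection set always lies between those of BH($k$) at the levels $e^{-\varepsilon}\alpha$ and $\alpha$. Write $\mathrm{FDR}^*_{m,k,\varepsilon}$ for its worst-case FDR under (G).

**Theorem 3.1.** *Under (G), for all $1\le k\le m$ and $0<\varepsilon\le1$, the test BH($k,\varepsilon$) satisfies*

$$\mathrm{FDR}\le\frac{m_0}{m}\alpha+\frac C\varepsilon\left(\frac{(\log L)^3\log k}{L}+\frac{(\log L)^{3/2}}{\sqrt L}\right).$$

**Corollary 3.2.** *Suppose that $\log k_m=o\big(\log m/(\log\log m)^3\big)$.*

*(a) For every fixed $\varepsilon\in(0,1]$ we have $\mathrm{FDR}^*_{m,k_m,\varepsilon}\le\alpha$ for all sufficiently large $m$.*

*(b) If also $k_m\to\infty$, there is a sequence $\varepsilon_m\to0$ with $\mathrm{FDR}^*_{m,k_m,\varepsilon_m}\to\alpha$.*

An excess over the nominal level can occur only if raising a null statistic lowers the rejection threshold. This requires negatively correlated coordinates, and the proof limits their effect in two steps.

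First, a large group of nulls with strong negative correlation to one coordinate is hardly ever rejected by a truncated test. Once such groups are discarded, the relevant negative correlations are at most of order $\sqrt{\log L/L}$.

Second, the event that a given set of coordinates stays below given bounds is convex. Its conditional probability is therefore log-concave in the null statistic. Unless the event is rare, this probability is nearly constant far out in the tail. This reduces the effective correlation to about $1/L$.

### 3.2. Polynomial truncation

The choice $k\sim m^\gamma$ is discussed in [5], where it reduces $D_k$ by a factor close to $\gamma$. For this choice a correction remains necessary under (G). Put $\kappa=1$ for one-sided and $\kappa=2$ for two-sided tests.

**Theorem 3.3.** *Let $0<\gamma\le1$, $m^\gamma\le k_m\le m$ and $\varepsilon_m\to0$, where $\varepsilon_m=0$ is allowed. Then*

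*(a) $\displaystyle\liminf_{m\to\infty}\mathrm{FDR}^*_{m,k_m,\varepsilon_m}>\alpha$,*

*(b) $\displaystyle\liminf_{m\to\infty}\mathrm{FDR}^*_{m,k_m,\varepsilon_m}\ge\frac{1-\sqrt{1-\gamma}}{\kappa\sqrt\pi}\;\alpha\sqrt{\log(1/\alpha)}$.*

*Both statements already hold for one-factor models with $o(m^\gamma)$ false hypotheses, all with positive means.*

By (b), no correction factor independent of $\alpha$ suffices, however small $\gamma$ is. In the construction, groups of signals select the threshold according to a common factor. This mechanism is due to Lei [11], and Wei [17] uses it with a limited number of signals. We only adapt it to the scaling $k=m^\gamma$.

**Table 1.** Worst-case ratio $\mathrm{FDR}/\alpha$. The Gaussian entries refer to $m\to\infty$.

| Truncation | Arbitrary dependence | Gaussian model |
|---|---|---|
| $k$ fixed | $\min(D_k,1/\alpha)$ | $\psi_k(\alpha)/\alpha<1$ |
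| $k\to\infty$, $k=o(L^{1/4}(\log L)^{-3/4})$ | $\min(D_k,1/\alpha)$ | $1$ |
| $k\to\infty$, $\log k=o(L(\log L)^{-3})$ | $\min(D_k,1/\alpha)$ | $1$, with vanishing randomization |
| $k\ge m^\gamma$ | $\min(D_k,1/\alpha)$ | $>1$, unbounded as $\alpha\downarrow0$ |

## 4. Miscellaneous

**Remark 4.1 (The ordinary BH test).** At a common level, BH and BH($k$) coincide on $\{R^{\mathrm{BH}}\le k\}$. Our upper bounds therefore hold for BH after adding $P(R^{\mathrm{BH}}>k)$. For large $m$, any non-negligible Gaussian violation of the BH bound must involve long rejection lists.

**Remark 4.2 (Limited resources).** The early stopped test of [5] is motivated by follow-up studies of limited size. One may report only the $\min(R,k)$ smallest $p$-values rejected by BH($k,\varepsilon$). Theorem 3.1 remains valid for this shorter list, because its proof uses only that at least $\min(R,k)$ of the rejections are reported.

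**Remark 4.3 (What remains open).** We do not know whether the factor $(\log\log m)^3$ can be removed. We also do not know whether randomization is needed beyond the range of Theorem 2.1. The error terms decay only logarithmically and the constants are not optimized, so the theorems do not certify a particular pair $(m,k)$ of practical size.

## 5. Proofs

After a common preparation we prove the theorems of Section 3, then Theorem 2.1 and the corollaries.

### 5.1. Preparations for the upper bounds

The two-sided test on $X$ has the same $V$ and $R$ as the one-sided test on the $2m$ statistics $(X,-X)$. Hence it suffices to treat one-sided tests. By enlarging $C$, we may assume that $m$ is large and $k\le m^{1/3}$. In particular, $D_k\le1+\log k\le L$.

Put $q(x)=m\bar\Phi(x)/\alpha$, and let $c(t)=\bar\Phi^{-1}(\alpha t/m)$ be its inverse. The hazard rate $\varphi/\bar\Phi$ is increasing and lies in $[x,x+1]$ at $x\ge0$. For large $m$ we have $c(ek)\ge\sqrt L$ and $c(1/e)+1\le2\sqrt L$. Thus, for $w\ge0$,

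$$q(c(t)+w)\le te^{-w\sqrt L}\qquad(0<t\le ek), \tag{5.1}$$

$$q(c(t)-w)\le te^{2w\sqrt L}\qquad(1/e\le t\le k). \tag{5.2}$$

By (5.1), $c(t)-c(t')\le\log(t'/t)/\sqrt L$ for $0<t\le t'\le ek$.

For $x\in\mathbb R^m$ and $a>0$ define

$$N(x,t)=\#\{j:q(x_j)\le t\},\qquad K_a(x)=\max\{r\in\{0,\dots,k\}:N(x,ar)\ge r\},$$

and $\tau_a(x)=aK_a(x)$. The threshold $\tau_a$ is nondecreasing in $a$. For $a\le1$, the test BH($k$) at level $a\alpha$ rejects $H_j$ if and only if $q(X_j)\le\tau_a(X)$. Its number of rejections satisfies $R_a\ge K_a\ge\tau_a$. More precisely, $R_a=K_a$ if $K_a<k$, and $R_a(x)=N(x,ak)$ otherwise.

For $i\in I_0$ introduce the path

$$X^i(z)=X+(z-Z_i)(\rho_{ij})_{j\le m},\qquad z\in\mathbb R.$$

The law of $X^i(z)$ is the conditional law of $X$ given $X_i=z$. Put

$$\eta=8\sqrt{\log L/L},\qquad\beta=L^{-3},$$

and call a coordinate $j$ *steep for $i$* if $\rho_{ij}<-\eta$.

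**Lemma 5.1.** *There are a set $I_*\subset I_0$ and events $G_i\in\sigma(X)$, $i\in I_*$, with the following properties.*

*(a) On $G_i$, for all $z\ge\sqrt L$ and $t>0$, at most a fraction $\beta$ of the coordinates counted by $N(X^i(z),t)$ are steep for $i$.*

*(b) Let $\varepsilon\in[0,1]$, let $\Omega\subset\mathbb R^m\times(0,1]$ be a Borel set, and put $f_t(x,a)=\mathbf 1_\Omega(x,a)\mathbf 1\{t\le\tau_a(x)\}/R_a(x)$. Then BH($k,\varepsilon$) satisfies*

$$\mathrm{FDR}\le P((X,A)\notin\Omega)+\frac\alpha m\sum_{i\in I_*}E\Big[\mathbf 1_{G_i}\int_0^kf_t\big(X^i(c(t)),A\big)\,dt\Big]+\frac CL .$$

*Proof.* Start with $I_0$. As long as some coordinate $j$ is steep for at least $mL^{-6}$ of the remaining nulls, remove these nulls and call $j$ their pivot. This stops after at most $L^6$ rounds. Let $I_*$ be the remaining set. Every coordinate is steep for fewer than $mL^{-6}$ elements of $I_*$.

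Rank the coordinates of $X$ in decreasing order, breaking ties by index. Call $i\in I_*$ *typical* if, for every $n\le m$, at most $\beta n$ of the first $n$ coordinates are steep for $i$. Define

$$G_i=\{i\text{ is typical},\ Z_i\le\sqrt L\}.$$

If $i$ is not typical, then more than $\beta n/2$ of the first $n$ coordinates are steep for $i$ for some $n$ that equals $m$ or a power of two. For each of these at most $2L$ values of $n$, double counting shows that this happens for at most $2mL^{-6}/\beta$ indices $i$. Hence at most $4mL^{-2}$ indices are not typical, whatever the value of $X$. Therefore

$$\sum_{i\in I_*}P(G_i^c)\le5mL^{-2}. \tag{5.3}$$

(a) Suppose that some counted coordinate is steep. Let $j$ be the last such coordinate in the ranking of $X$, and let $n$ be its rank. Since $z\ge Z_i$, each non-steep $j'$ of smaller rank satisfies $X^i_{j'}(z)\ge X^i_j(z)$ and is counted as well. So at most $\beta n$ steep and at least $(1-\beta)n$ non-steep coordinates are counted.

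(b) Let $B$ be the event that $Z_j>-\eta\sqrt L/2$ for all pivots $j$. Since $\bar\Phi(\eta\sqrt L/2)\le L^{-8}$, we have $P(B^c)\le L^{-2}$. Bound $V/R$ by $1$ on $B^c\cup\{(X,A)\notin\Omega\}$. On the complement, write $V/R$ as a sum over $i\in I_0$ and condition the $i$th term on $q(X_i)=t$. The density of $q(X_i)$ is $\alpha/m$, and

$$f_t\le\frac1{\max(1,t)},\qquad\int_0^k\frac{dt}{\max(1,t)}\le L .$$

If $i$ was removed with pivot $j$, and $z\ge\sqrt L$, then $E(Z_j\mid X_i=z)\le-\eta\sqrt L$. Hence $P(B\mid X_i=z)\le L^{-8}$, and the removed nulls contribute at most $L^{-7}$ in total. For $i\in I_*$ we drop $B$ and represent the conditional law by $X^i(c(t))$. By (5.3), the events $G_i^c$ contribute at most $5/L$. ∎

### 5.2. Proof of Theorem 3.1

Put $\underline\tau=\tau_{e^{-2}}$. Let $y_0$ be the maximum of $1/e$ and the lower $(1/L)$-quantile of $\underline\tau(X)$. We have $\tau_A\ge\underline\tau$, and $\tau_A$ takes no value in $(0,1/e)$. Thus

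$$P(\underline\tau(X)\le y_0)\ge1/L,\qquad P(0<\tau_A(X)<y_0)\le1/L. \tag{5.4}$$

Fix $i\in I_*$. Write $N(z,t)$, $\tau_a(z)$ and $\underline\tau(z)$ for the values of these functions at $X^i(z)$. We average over two ranges of levels:

$$F(z,y)=\int_0^1\mathbf 1\{\tau_{e^{-\varepsilon u}}(z)\ge y\}\,du,\qquad F_-(z,y)=\int_0^1\mathbf 1\{\tau_{e^{-1-u}}(z)\ge y\}\,du .$$

By monotonicity in the level,

$$\underline\tau(z)\ge y\ \Rightarrow\ F_-(z,y)=1,\qquad F_-(z,y)>0\ \Rightarrow\ F(z,y)=1. \tag{5.5}$$

For $v\in[0,1]$ let $J_v=\{j:\rho_{ij}<-v\}$. Define $v(z,y)$ as the smallest $v$ with the following property: for every $t\in[y,k]$ with $N(z,t)\ge t$, at most $\beta N(z,t)$ of the counted coordinates belong to $J_v$. This quantity is nonincreasing in $y$. By Lemma 5.1(a),

$$v(z,y)\le\eta\quad\text{on }G_i,\text{ for }z\ge\sqrt L. \tag{5.6}$$

The next lemma shows that $v(z,y)$ bounds the rate at which $F$ can fall along the path.

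**Lemma 5.2.** *Let $y\ge1/e$ and $z\le z'\le z+s/\sqrt L$. Put $\lambda=2s\,v(z,y)+2\beta$. Then*

$$F(z,y)-F(z',y)\le\lambda/\varepsilon,\qquad F_-(z,y)-F_-(z',y)\le\lambda .$$

*Proof.* Write $v=v(z,y)$. Let $a\le1$ satisfy $t:=\tau_a(z)\ge y$, and write $t=ar$. Then $N(z,t)\ge r\ge t$. So at least $r'=\lceil(1-\beta)r\rceil$ of the counted coordinates lie outside $J_v$. Between $z$ and $z'$ each of them falls by at most $vs/\sqrt L$. By (5.2), $N(z',te^{2vs})\ge r'$.

For $a'=ae^\lambda$ we have $a'r'\ge te^{2vs}$, and hence $\tau_{a'}(z')\ge a'r'\ge y$. Consequently, the set of values $\log a\le0$ with $\tau_a(z)\ge y>\tau_a(z')$ has diameter at most $\lambda$. Both inequalities follow. ∎

When the threshold at the lower level is far below $y$, log-concavity gives a much better bound than (5.6).

**Lemma 5.3.** *Let $y>y_0$ and $\sqrt L\le z\le z'\le z+1/\sqrt L$. Then*

$$E\big[v(z,L^7y)\,\mathbf 1\{\underline\tau(z')<y\}\big]\le C(\log L)^3/L .$$

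*Proof.* We may assume $L^7y\le k$, since otherwise $v(z,L^7y)=0$. Fix $v\in[v_0,1]$, where $v_0=14\log L/L$. Put

$$w=\frac{7\log L}{v\sqrt L}\le\frac{\sqrt L}2 .$$

Let $\xi=(\xi_j)$ be independent uniform variables on $(0,1)$, independent of $X$. Define

$$\pi(t)=\frac{\mathbf 1\{t\le k/e^2\}}{L^3\max(t,y)},\qquad\mathcal C=\{x:\ \pi(q(x_j))<\xi_j\text{ for all }j\in J_v\}.$$

The function $\pi\circ q$ is nondecreasing. So for fixed $\xi$, the set $\mathcal C$ is given by upper bounds on some of the coordinates in $J_v$. It is convex, and the events $\{X^i(s)\in\mathcal C\}$ increase with $s$.

*Step 1: a vector with $\underline\tau(x)<y$ is likely to lie in $\mathcal C$.* Let $q_{(1)}\le q_{(2)}\le\cdots$ be the ordered values $q(x_j)$. For $e^2y\le r\le k$ we have $q_{(r)}>r/e^2$. Thus $\max(q_{(r)},y)>r/e^2$ for all $r\le k$, and $\pi(q_{(r)})=0$ for $r\ge k$. Hence

$$P_\xi(x\notin\mathcal C)\le\sum_j\pi(q(x_j))\le e^2L^{-3}D_k\le8L^{-2}. \tag{5.7}$$

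*Step 2: if $v(z,L^7y)>v$, then $X^i(z-w)$ is unlikely to lie in $\mathcal C$.* In this case there is $t\in[L^7y,k]$ such that more than $\beta t$ coordinates $j\in J_v$ satisfy $q(X^i_j(z))\le t$. At $z-w$ they are larger by at least $vw$. By (5.1), their $q$-values are then at most $tL^{-7}$, a number in $[y,k/e^2]$. So $\pi\ge L^4/t$ for each of them, and

$$P_\xi(X^i(z-w)\in\mathcal C)\le\exp(-\beta L^4)=e^{-L}. \tag{5.8}$$

*Step 3: the path rarely enters $\mathcal C$ between $z-w$ and $z'$.* Put $g(s)=P(X^i(s)\in\mathcal C\mid\xi)$. This function is nondecreasing. It is log-concave by Prékopa's theorem [14], which states that marginals of log-concave functions are log-concave. Moreover, $\int g\varphi=P(X\in\mathcal C\mid\xi)$.

By (5.7) and Markov's inequality,

$$P(X\in\mathcal C\mid\underline\tau(X)<y,\ \xi)\ge1/2$$

outside a set of $\xi$ of probability at most $16L^{-2}$. For the remaining $\xi$, (5.4) gives $\int g\varphi\ge1/(2L)$, and therefore

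$$g(\sqrt L/4)\ge\frac1{2L}-\bar\Phi(\sqrt L/4)\ge L^{-2}.$$

Since $\log g$ is concave and nonpositive, its slope on $[\sqrt L/2,\infty)$ is at most $8\log L/\sqrt L$. As $g\le1$, the same bound holds for the slope of $g$. Hence

$$g(z')-g(z-w)\le\frac{8\log L}{\sqrt L}\Big(\frac1{\sqrt L}+w\Big)\le\frac{64(\log L)^2}{vL}.$$

The left side is the conditional probability that $X^i(z')\in\mathcal C$ and $X^i(z-w)\notin\mathcal C$. Together with (5.7) and (5.8), this yields

$$P\big(v(z,L^7y)>v,\ \underline\tau(z')<y\big)\le\frac{64(\log L)^2}{vL}+\frac{25}{L^2}.$$

Integrate over $v\in[v_0,1]$, and use the bound $1$ on $[0,v_0]$. ∎

We now use the telescoping argument of Benjamini and Yekutieli [2] on a geometric grid. Apply Lemma 5.1(b) with $\Omega=\{(x,a):\tau_a(x)\notin(0,y_0)\}$. By (5.4), the first term there is at most $1/L$.

Put $\delta=1/L$ and $y_n=y_0e^{n\delta}$. Let $n_*$ be the largest $n$ with $y_n\le k$, so that $\delta n_*\le\log(ek)\le L$. Since $R_A\ge\tau_A$,

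$$\int_0^kf_t\big(X^i(c(t)),A\big)\,dt\le\sum_{n=0}^{n_*}\frac1{y_n}\int_0^{y_{n+1}}\mathbf 1\{y_n\le\tau_A(c(t))<y_{n+1}\}\,dt .$$

Substitute $t=uy_{n+1}$ in the $n$th term, write $z_n=c(uy_n)$, and average over $A$. The right side becomes

$$e^\delta\int_0^1\sum_{n=0}^{n_*}\big[F(z_{n+1},y_n)-F(z_{n+1},y_{n+1})\big]du\le e^\delta\Big(1+\int_0^1\sum_{n=1}^{n_*}\Delta_n\,du\Big), \tag{5.9}$$

where $\Delta_n=F(z_{n+1},y_n)-F(z_n,y_n)$.

Fix $u\in(0,1)$. All $z_n$ with $n\le n_*+1$ are at least $\sqrt L$, and $0\le z_n-z_{n+1}\le\delta/\sqrt L$ by (5.1). Put $v_n=v(z_{n+1},y_n)$. Lemma 5.2 and the second implication in (5.5) give

$$\varepsilon\Delta_n\le2\beta+2\delta v_n\mathbf 1\{F_-(z_n,y_n)=0\}.$$

Let $d=\lceil7L\log L\rceil$. For $n>d$, the first implication in (5.5) gives

$$\mathbf 1\{F_-(z_n,y_n)=0\}\le\big[F_-(z_n,y_{n-d})-F_-(z_n,y_n)\big]+\mathbf 1\{\underline\tau(z_n)<y_{n-d}\}.$$

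The brackets are nonnegative. On $G_i$, Lemma 5.2 with $s=d\delta$ and (5.6) show that

$$F_-(z_n,y_{n-d})\le F_-(z_{n-d},y_{n-d})+2\eta d\delta+2\beta .$$

By telescoping, the brackets therefore sum to at most $d+n_*(2\eta d\delta+2\beta)$. We use $v_n\le\eta$ for the brackets and for the terms with $n\le d$. On $G_i$ we obtain

$$\varepsilon\sum_{n=1}^{n_*}\Delta_n\le2\beta n_*+2\delta\eta\big[2d+n_*(2\eta d\delta+2\beta)\big]+2\delta\sum_{d<n\le n_*}v_n\mathbf 1\{\underline\tau(z_n)<y_{n-d}\}.$$

For $n>d$ we have $y_{n-d}>y_0$ and $y_n\ge L^7y_{n-d}$. Thus Lemma 5.3 bounds the expectation of each term in the last sum by $C(\log L)^3/L$. Moreover, $\beta n_*\le1/L$, $d\delta\le8\log L$ and $\eta^2=64\log L/L$. Hence, uniformly in $u$ and $i$,

$$\varepsilon\,E\Big[\mathbf 1_{G_i}\sum_{n=1}^{n_*}\Delta_n\Big]\le C\Big(\frac{(\log L)^{3/2}}{\sqrt L}+\frac{(\log L)^3\log(ek)}L\Big).$$

Inserting this into (5.9) and Lemma 5.1(b) proves the theorem. ∎

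### 5.3. Proof of Theorem 3.3

Fix $\theta>0$ and put $b_0=\sqrt{1-\gamma}$. Define

$$W(b,z)=\begin{cases}e^{\theta bz-\theta^2b^2/2}&\text{for one-sided tests},\\ \cosh(\theta bz)\,e^{-\theta^2b^2/2}&\text{for two-sided tests},\end{cases}$$

and $S=\{z:\alpha\max_{0\le b\le1}W(b,z)<1\}$. We first show that every nondecreasing function $b:\mathbb R\to[b_0,1]$ satisfies

$$\liminf_{m\to\infty}\mathrm{FDR}^*_{m,k_m,\varepsilon_m}\ge\alpha\int_SW(b(z),z)\varphi(z)\,dz. \tag{5.10}$$

Choose $b_0<b_1<\dots<b_n<1$ and real numbers $z_0<\dots<z_n$. Put $r_s=\lceil m^{1-b_s^2}\rceil$, which is $o(m^\gamma)$, and define $c_s$ by $\kappa\bar\Phi(c_s)=\alpha r_s/m$. Let $Y,Y_1,Y_2,\dots$ be independent standard normal variables. For $s=1,\dots,n$, signal group $s$ consists of $r_s$ copies of the statistic $c_s+z_s-Y$. All other statistics are the nulls

$$\rho Y+\sqrt{1-\rho^2}\,Y_i,\qquad\rho=\theta/\sqrt{2L}.$$

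Condition on $Y=z\in S\cap(z_{s-1},z_s)$. The null $p$-values are then i.i.d., with distribution function $F_z$, say. Let $x_t=\bar\Phi^{-1}(t/\kappa)$. Uniformly in $t\in[1/m,\alpha]$,

$$\frac{x_t\mp\rho z}{\sqrt{1-\rho^2}}-x_t=\mp\rho z+\frac{\rho^2x_t}2+O(\rho^3),$$

and the hazard rate between the two points is $x_t+O(1)$. Hence

$$F_z(t)/t=W(x_t/\sqrt{2L},z)+o(1).$$

The ratio of an empirical distribution function of $m_0$ observations to its mean tends to one in probability, uniformly where the mean is at least $a_m$, provided $m_0a_m\to\infty$ [18]. So the number of null $p$-values at most $t$ is $(1+o_P(1))mF_z(t)$, uniformly in $t\in[\alpha r_s/(em),\alpha]$.

For group $s'$, the ratio of its $p$-value to $r_{s'}/m$ tends to $0$ if $s'\ge s$, and to $\infty$ if $s'<s$. In particular, $R\ge r_s$ for large $m$. For $r\ge r_s$, count the $p$-values at most $A\alpha r/m$:

- Since $z\in S$, there is $\zeta>0$ such that the nulls contribute at most $(1-\zeta)r$, simultaneously in $r$, with probability tending to one.
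- The groups $s'\ge s$ contribute at most $2r_s$.
- The groups $s'<s$ contribute $o(r)$, uniformly in $r$.

Thus $r_s\le R=O_P(r_s)=o_P(k_m)$, and with probability tending to one the rejection threshold is $A\alpha R/m=m^{-b_s^2+o_P(1)}$. Since $A\to1$, we get $V/R\to\alpha W(b_s,z)$ in probability.

Fatou's lemma now gives (5.10) for the step function with value $b_s$ on $(z_{s-1},z_s)$, with the integral restricted to $(z_0,z_n)$. Such step functions approximate any nondecreasing $b$ almost everywhere. As $W\le1/\alpha$ on $S$, dominated convergence proves (5.10).

(a) Take $b(z)=b_0$ for $z\le1$ and $b(z)=1$ for $z>1$. For constant $b$ we have $\int W(b,z)\varphi(z)\,dz=1$. Hence, as $\theta\downarrow0$,

$$\int W(b(z),z)\varphi(z)\,dz=1+\frac{(1-b_0^\kappa)\varphi(1)}{\kappa}\,\theta^\kappa+o(\theta^\kappa).$$

The complement of $S$ lies in $\{\theta|z|\ge\log(1/\alpha)\}$ and contributes $o(\theta^2)$. For small $\theta$, the right side of (5.10) therefore exceeds $\alpha$.

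(b) Take $\theta=\sqrt{2\log(1/\alpha)}$, and let $b(z)$ be $z/\theta$ clipped to $[b_0,1]$. For $z\in(\theta b_0,\theta)$ we have $\max_bW(b,z)\le e^{z^2/2}<1/\alpha$, so $z\in S$. On this interval $W(b(z),z)\varphi(z)\ge1/(\kappa\sqrt{2\pi})$. Integration gives the claim. ∎

### 5.4. Proof of Theorem 2.1

We use the conventions of Section 5.1 with $A=1$. We may assume $k\le L$, since otherwise the bound is trivial. The function $V/R$ is locally constant outside the hyperplanes $\{x_j=c(r)\}$, which are null sets for every $\Sigma$. The FDR is therefore continuous in $\Sigma$, and we may assume that $\Sigma$ is nonsingular. Let $x_{(r)}$ denote the $r$th largest coordinate of $x$.

*Step 1: the density of $X_{(r)}$ is at most $3r\sqrt L$.* The argument is that of [3, 9]. Let $B_j$ be the event that $X_j$ is among the $r$ largest coordinates. Since all correlations are at most one, $g_j(s)=P(B_j\mid X_j=s)$ is nondecreasing. Thus $\bar\Phi(s-\mu_j)g_j(s)\le P(B_j)$. Also $\varphi\le(2\sqrt L+1)\bar\Phi+m^{-2}$ on $\mathbb R$. The density at $s$ is therefore at most

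$$\sum_j\varphi(s-\mu_j)g_j(s)\le(2\sqrt L+1)\,r+m^{-1}\le3r\sqrt L .$$

Put $w=\eta\log(kL)/\sqrt L$ and

$$\Omega=\{x:\ x_{(r)}\notin[c(r)-w,\,c(r))\text{ for all }r\le k\}.$$

Then $P(X\notin\Omega)\le3k^2w\sqrt L\le Ck^2(\log L)^{3/2}/\sqrt L$.

*Step 2: reduction to a single threshold.* Fix $i\in I_*$ and work on $G_i$. Write $K(t)=K_1(X^i(c(t)))$ and $M(t)=N(X^i(c(t)),k)$. We claim that

$$1/L\le t\le t'\le k\ \text{ and }\ X^i(c(t))\in\Omega\quad\Longrightarrow\quad K(t)\ge K(t'). \tag{5.11}$$

Let $r=K(t')\ge1$. By Lemma 5.1(a), at least $(1-\beta)r>r-1$ non-steep coordinates of $X^i(c(t'))$ are at least $c(r)$. At $c(t)$ they are still at least $c(r)-w$. The definition of $\Omega$ then gives $K(t)\ge r$.

Consider the set

$$T=\{t\in[1/L,k]:\ X^i(c(t))\in\Omega,\ t\le K(t)<k\}.$$

If it is nonempty, let $t_-$ and $t_+$ be its infimum and supremum. By (5.11), $K\ge t_+$ on $T$, and $K<k$ on $(t_-,k]$. Since $K(t)<k$ implies $M(t)<k$,

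$$\int_T\frac{dt}{K(t)}\le\frac{t_+-t_-}{t_+}\le\frac{k-t_-}k\le\int_0^k\frac{\mathbf 1\{K(t)<k\}}{\max(k,M(t))}\,dt .$$

Where $K(t)=k$, the number of rejections is $M(t)\ge k$. Therefore

$$\int_0^kf_t\big(X^i(c(t)),1\big)\,dt\le\frac1L+\int_0^k\frac{dt}{\max(k,M(t))}.$$

Let $N_0=\#\{i\in I_0:X_i\ge c(k)\}$. Undoing the conditioning gives

$$\frac\alpha m\sum_{i\in I_0}E\int_0^k\frac{dt}{\max\big(k,N(X^i(c(t)),k)\big)}=E\frac{N_0}{\max(k,N(X,k))}\le\frac{E\min(N_0,k)}k .$$

By Lemma 5.1(b) and Step 1,

$$\mathrm{FDR}\le\frac{E\min(N_0,k)}k+Ck^2\frac{(\log L)^{3/2}}{\sqrt L}. \tag{5.12}$$

*Step 3: comparison with the Poisson law.* Put $h(n)=\min(n,k)$, $c=c(k)$, $\lambda=m_0\bar\Phi(c)=\alpha km_0/m$ and $\sigma=4\log L/L$. Let $Z'\sim N(0,I)$ be independent of $Z$. Set $Z^s=\sqrt s\,Z+\sqrt{1-s}\,Z'$ and $N^s=\#\{i\in I_0:Z^s_i\ge c\}$, so that $N^1=N_0$.

Let $\varphi_2(\cdot,\cdot\,;\rho)$ be the standard bivariate normal density with correlation $\rho$. Plackett's identity [13] gives, for $0<s<1$,

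$$\frac d{ds}Eh(N^s)=\sum_{i<j,\ i,j\in I_0}\rho_{ij}\,\varphi_2(c,c;s\rho_{ij})\,E\big[h''(N^s_{ij})\mid Z^s_i=Z^s_j=c\big].$$

Here $N^s_{ij}$ omits the indices $i$ and $j$, and $h''(n)=h(n+2)-2h(n+1)+h(n)\in[-1,0]$. Only pairs with $\rho_{ij}<0$ can contribute positively. For $0<r<1$ and $x=r/(1-r)$,

$$r\varphi_2(c,c;-r)=\varphi(c)^2\frac r{\sqrt{1-r^2}}e^{-c^2x}\le\varphi(c)^2xe^{-c^2x}\le\frac{\varphi(c)^2}{ec^2}\le\frac4e\bar\Phi(c)^2 .$$

Thus the derivative is at most $2\lambda^2$ for $s\ge1/2$, and

$$Eh(N_0)\le Eh(N^{1-\sigma})+2\lambda^2\sigma .$$

Given $Z$, the count $N^{1-\sigma}$ is a sum of independent Bernoulli variables. Their parameters $\pi_i$ satisfy $E\sum\pi_i=\lambda$. A Bernoulli and a Poisson variable with common mean $\pi$ can be coupled with mean distance $2(e^{-\pi}-1+\pi)\le\pi^2$. The function $h$ is 1-Lipschitz, and $a\mapsto Eh(\Pi_a)$ is concave. By Jensen's inequality,

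$$Eh(N^{1-\sigma})\le Eh(\Pi_\lambda)+\sum_{i\in I_0}E\pi_i^2 .$$

Finally, $E\pi_i^2$ is the probability that two standard normal variables with correlation $1-\sigma$ both exceed $c$. Considering their sum, and using that $e^{x^2/2}\bar\Phi(x)$ decreases, we find

$$E\pi_i^2\le\bar\Phi\big(c\sqrt{2/(2-\sigma)}\big)\le\bar\Phi(c)\,e^{-c^2\sigma/4}\le\bar\Phi(c)/L .$$

Hence $Eh(N_0)\le Eh(\Pi_\lambda)+9k^2\log L/L$. Together with (5.12), this proves the theorem. ∎

### 5.5. Proofs of Corollaries 2.2 and 3.2

Let $\mu=0$ and $\Sigma=I$, and let $N_0\sim\mathrm{Bin}(m,\alpha k/m)$ count the $p$-values at most $\alpha k/m$. Write $R^{(i)}$ and $N_0^{(i)}$ for the values of $R$ and $N_0$ after $p_i$ is replaced by $0$. The hypothesis $H_i$ is rejected if and only if $p_i\le\alpha\min(R^{(i)},k)/m$, and in that case $R=R^{(i)}$. By independence,

$$\mathrm{FDR}=\frac\alpha m\sum_iE\frac{\min(R^{(i)},k)}{R^{(i)}}=\frac{\alpha k}m\sum_iE\frac1{\max(k,N_0^{(i)})}=\frac{E\min(N_0,k)}k. \tag{5.13}$$

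For fixed $k$ this tends to $\psi_k(\alpha)$. Since $\psi_k$ is increasing, Theorem 2.1 gives the matching upper bound. This proves Corollary 2.2.

For Corollary 3.2(a), condition on $\{U\le1/2\}$ and on its complement. This represents BH($k,\varepsilon$) as an equal mixture of the tests BH($k,\varepsilon/2$) at the levels $\alpha$ and $e^{-\varepsilon/2}\alpha$. By Theorem 3.1,

$$\limsup_{m\to\infty}\mathrm{FDR}^*_{m,k_m,\varepsilon}\le\alpha(1+e^{-\varepsilon/2})/2<\alpha .$$

For (b), let $\varepsilon_m$ be the square root of the expression in large parentheses in Theorem 3.1, capped at one. Then $\varepsilon_m\to0$, and the limit superior is at most $\alpha$. For the lower bound apply (5.13) at level $A\alpha$, noting that $N_0/k_m\to\alpha$ in probability. ∎
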